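# Local Uncertainty Sampling as Its Own Pilot under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Local uncertainty sampling (LUS) thins a classification dataset with the help of a pilot estimate and fits an offset-corrected logistic likelihood to the points it keeps. On a data stream, the natural pilot is the running estimate itself. We ask what this feedback does when the model is misspecified. With two classes, the estimate converges almost surely to the best parameter from any starting point, but it can do so arbitrarily slowly. Let $H$ be the Hessian of the risk and $J$ the covariance of the score. In the standard binary setting, the estimate is $\sqrt n$-consistent if and only if $J\prec3H$. Beyond this threshold, its error has exact order $n^{-2/(1+\kappa)}$, where $\kappa$ is the largest eigenvalue of $H^{-1}J$. For $K$ classes, we characterize the schemes that are consistent on every problem, and we remove the known bias of LUS without changing its acceptance probabilities. We then prove a sharp trade-off between subsample size and worst-case rate. In particular, an unweighted scheme that is always $\sqrt n$-consistent saves at most a factor of two over uniform sampling.

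## 1 Introduction

When most labels in a large dataset are easy to predict, a small set of surprising points carries much of the information about a logistic model. Fithian and Hastie [2] exploited this for two classes with local case-control (LCC) sampling. Han, Tan, Yang and Zhang [1] extended the idea to $K$ classes with *local uncertainty sampling* (LUS). If the model is correct, LUS has at most $\gamma$ times the full-sample variance. It keeps at most a fraction $1/\gamma$ of the data, and far less when the classes are well separated.

Both methods need a pilot estimate, and under misspecification the pilot matters. For two classes, the existing consistency theorems assume that the pilot is already consistent, and its error enters the limiting distribution [1, 2, 3]. For three or more classes, LUS is biased even with a perfect pilot [1]. Wang and Kim [4] showed that the offset-corrected likelihood is at least as efficient as inverse probability weighting, but their comparison assumes a correct model. Weighted estimators are consistent without that assumption [5], and recent work studies how they should reuse a uniform pilot sample [7].

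A distinctive feature of [1] is that each point carries its own offset, so points selected by different pilots can be pooled in one likelihood. This suggests doing without a separate pilot: select each arriving point using the fit to all points kept so far. Reusing one fit as the next pilot is suggested in [1, 2] and implemented in [6]. To our knowledge, the following question has not been studied.

> *If LUS is its own pilot and the model is wrong, does it converge, to what limit, and how fast?*

Our main contributions are as follows.

- We give a necessary and sufficient condition for a self-piloted scheme to be consistent on every problem. Binary LUS satisfies it, so no consistent pilot is needed. For $K\ge3$, only uniform sampling satisfies it among the acceptance rules considered in [1] that depend on the pilot probabilities and the label.
- We modify the LUS likelihood by occasionally comparing just two classes. The modified method has the same acceptance probabilities and is consistent for every $K$. Under a correct model, its variance is exactly $\gamma$ times the full-sample variance.
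- We determine the exact rate of convergence. It has a phase transition, and one percent of flipped labels can be enough to lose $\sqrt n$-consistency.
- We show that the slowdown cannot be avoided by a better unweighted scheme. Guaranteeing the exponent $1/s$ limits the saving over uniform sampling to a factor $s$. On nearly certain points, the sharp limit is $1+(s-1)/(K-1)$. We also show that weighting avoids the slowdown and is at least as efficient as every unweighted scheme that is always consistent.

Several of our ideas have precedents. The binary case of our consistency condition is the gradient identity behind Proposition 2 of [2]. Mussmann and Liang [8] interpreted refitting on accumulated data as a preconditioned gradient step, in the setting of active learning. Convergence of retraining is also studied in performative prediction [9], under a bound on the strength of the feedback that we do not need. Three rate regimes separated by an eigenvalue $1/2$ are classical in stochastic approximation [10, 11], and slow rates are known in self-referential least squares [12]. Conditioning a logit model on a random subset of classes goes back to McFadden [13].

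## 2 Preliminaries

We observe independent pairs $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$ from a distribution $\mathcal D$. For $\Theta=(\theta_1,\dots,\theta_{K-1})$ and $\theta_K=0$, let

$$
p_\Theta(x,k)=\frac{e^{x^\top\theta_k}}{\sum_{l=1}^Ke^{x^\top\theta_l}},\qquad L(\Theta)=-\mathbb E\log p_\Theta(x,y).
$$

Write $p_\Theta(x)$ for the vector of class probabilities and $e_k$ for the $k$-th unit vector of $\mathbb R^K$. Define

$$
\Sigma(p)=\operatorname{diag}(p)-pp^\top=\sum_{j<k}p_jp_k(e_j-e_k)(e_j-e_k)^\top .
$$

In Kronecker products with $x$ or $xx^\top$, the coordinate of class $K$ is dropped. Let $\Theta^*$ minimize $L$, let $p^*=p_{\Theta^*}(x)$, and put

$$
\psi=(e_y-p^*)\otimes x,\qquad H=\mathbb E[\Sigma(p^*)\otimes xx^\top],\qquad J=\mathbb E[\psi\psi^\top].
$$

The full-sample estimator has asymptotic variance $H^{-1}JH^{-1}$, and $J=H$ when the model is correct [14].

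A *problem* consists of a dimension $d$, a distribution $\mathcal D$ and a compact convex parameter set $\mathcal C$ such that:

- $x$ is bounded and $\mathbb E xx^\top\succ0$;
- $\Theta^*$ exists and lies in the interior of $\mathcal C$;
- $J\succ0$.

The last condition is automatic if $K=2$ or if all conditional label probabilities are positive. The model need not be correct.

We next recall the LUS rule. Given $\gamma\ge1$ and a pilot probability vector $p$, set

$$
q=\max\{\tfrac12,p_1,\dots,p_K\},\quad \tau=\max\{\tfrac12,q/\gamma\},\quad a_-=\frac{1-q}{\gamma(1-\tau)},\quad a_+=\frac{q}{\gamma\tau}. \tag{2.1}
$$

LUS accepts a point with probability $a_-$ if $p_y>1/2$, and with probability $a_+$ otherwise. For $K=\gamma=2$, this is LCC sampling.

## 3 Self-Piloted Estimation

We allow an accepted point to carry a random *tag* $w$ from a finite set. Each tag has a fixed nonempty set of classes $\mathcal K_w$. A *scheme* specifies the probability

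$$
Q(w\mid p,y)=c_w(p)\,b_w(p,y)
$$

of accepting a point and giving it tag $w$. Here $c_w\ge0$, and $b_w(p,\cdot)$ is positive on $\mathcal K_w$ and zero elsewhere. Both factors are locally Lipschitz in $p$ on the open simplex. We require that $a(p,y)=\sum_wQ(w\mid p,y)\le1$, and that one tag has $\mathcal K_w=\{1,\dots,K\}$ and $c_w>0$.

For a pilot $\lambda$ and $p=p_\lambda(x)$, an accepted point has loss

$$
\ell(\lambda,\Theta)=-\log\frac{b_w(p,y)e^{x^\top\theta_y}}{\sum_kb_w(p,k)e^{x^\top\theta_k}}, \tag{3.1}
$$

and a rejected point has loss zero. This is the negative log-likelihood of $y$ given $x$ and $w$. With a single tag, it is the objective of [1].

Starting from any $\hat\Theta_0\in\mathcal C$, the *self-piloted estimator* is

$$
\hat\Theta_n=\underset{\Theta\in\mathcal C}{\arg\min}\ F_n(\Theta),\qquad F_n(\Theta)=\sum_{i=1}^n\ell_i(\hat\Theta_{i-1},\Theta). \tag{3.2}
$$

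Among minimizers we take the one closest to $\hat\Theta_{n-1}$. The estimate therefore changes only when a point is accepted.

Under the pilot, let $\mu_w=\sum_kp_kQ(w\mid p,k)$ be the probability of tag $w$, and let $\pi_w(k)\propto p_kb_w(p,k)$ be the label distribution given that tag. We call a scheme **$\gamma$-faithful** if, for all $p$ and $y$,

$$
\sum_wQ(w\mid p,y)(e_y-\pi_w)=\frac1\gamma(e_y-p). \tag{3.3}
$$

In words, the expected gradient at the pilot is $1/\gamma$ times the full-data gradient. Multiplying (3.3) by $p_y$ gives the $y$-th column of the equivalent identity

$$
\gamma\sum_w\mu_w\Sigma(\pi_w)=\Sigma(p). \tag{3.4}
$$

The variance guarantee in [1] rests on (3.4) with $\succeq$ in place of equality.

## 4 Asymptotic Analysis

The proofs for this section are in Appendix A.

### 4.1 Consistency

**Theorem 4.1 (Global Consistency).**

1. *If a scheme is $\gamma$-faithful, then $\hat\Theta_n\to\Theta^*$ almost surely, on every problem and from every starting point.*
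2. *If $\hat\Theta_n\to\Theta^*$ in probability on every problem, then the scheme is $\gamma$-faithful for some $\gamma\ge1$.*
3. *For $K\ge3$, the only $\gamma$-faithful scheme with a single tag is uniform sampling, $a\equiv1/\gamma$.*

Thus no informative choice of $a(p,y)$ removes the multi-class bias. Tags do remove it.

Define *paired LUS* as follows. First accept the point exactly as LUS does, and put $\rho=a_-/a_+\in(0,1]$. If $\rho<1$, there is a class $t$ with $p_t=q>1/2$. Let $r$ be the distribution $p$ conditioned on the classes other than $t$.

- With probability $\rho$, give the point tag $0$ and the usual LUS loss.
- Otherwise give it tag $(t,j)$, where $j=y$ if $y\ne t$, and $j$ is drawn from $r$ if $y=t$. Its loss is (3.1) on the two classes $\{t,j\}$, with $b_w(p,t)=a_-r_j$ and $b_w(p,j)=a_+$.

**Proposition 4.1.** *Paired LUS is $\gamma$-faithful for all $K\ge2$ and $\gamma\ge1$. For $K=2$, it gives the same estimator as LUS.*

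Without this modification, we can still bound how bad a limit can be. Let $\mathrm{KL}(\Theta)$ be the expected Kullback–Leibler divergence from the true label distribution to $p_\Theta(x)$.

**Proposition 4.2.** *For the original LUS, almost surely on the event that $\hat\Theta_n$ converges, its limit $\bar\Theta$ satisfies $\mathrm{KL}(\bar\Theta)\le\min\{\gamma,2\}\,\mathrm{KL}(\Theta^*)$.*

### 4.2 Rate of Convergence

Derivatives of $\ell$ are always taken in its second argument. For a $\gamma$-faithful scheme, define

$$
\xi=\nabla\ell(\Theta^*,\Theta^*),\qquad \Omega=\mathbb E\,\xi\xi^\top,\qquad A=\mathbb E\,\nabla^2\ell(\Theta^*,\Theta^*),\qquad B=(\gamma A)^{-1}H .
$$

The eigenvalues of $B$ are real and positive. Let $\alpha$ be the smallest.

**Theorem 4.2 (Phase Transition).** *For a $\gamma$-faithful scheme, the following hold on every problem.*

1. *If $\alpha>1/2$, then $\sqrt n(\hat\Theta_n-\Theta^*)\xrightarrow{d}\mathcal N(0,\mathcal V)$, where*
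$$
(B-\tfrac12I)\mathcal V+\mathcal V(B-\tfrac12I)^\top=A^{-1}\Omega A^{-1}. \tag{4.1}
$$
2. *If $\alpha=1/2$, then $\sqrt{n/\log n}\,(\hat\Theta_n-\Theta^*)$ converges in distribution to a centered Gaussian vector with nonzero covariance.*
3. *If $\alpha<1/2$, then $n^\alpha(\hat\Theta_n-\Theta^*)$ converges almost surely to a random vector $W$ with $\mathbb P(W=0)=0$.*

*If the model is correct, then $B=I$ and $\mathcal V=\gamma H^{-1}$.*

For two classes, the rate depends only on the discrepancy between $H$ and $J$.

**Corollary 4.1.** *Consider LUS with $K=2$ and $\gamma\ge2$, and let $\kappa$ be the largest eigenvalue of $H^{-1}J$. Then $\alpha=2/(1+\kappa)$. The self-piloted estimator is $\sqrt n$-consistent if and only if $J\prec3H$, and in that case*

$$
\sqrt n(\hat\Theta_n-\Theta^*)\xrightarrow{d}\mathcal N\big(0,\ 2\gamma(3H-J)^{-1}\big).
$$

The reason is that the curvature of a stored loss pulls later estimates toward the pilot that selected the point. Under a correct model, the gradients of the stored losses cancel this pull on average. When confident errors are more frequent than the model predicts, too much curvature accumulates and old pilots are forgotten too slowly.

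### 4.3 Subsample Size and Worst-Case Rate

Could a different scheme keep the savings of LUS and avoid the slow regime? Under a correct model, all $\gamma$-faithful schemes have the same asymptotic variance. At a point with class probabilities $p$, such a scheme keeps the fraction $\bar a(p)=\sum_w\mu_w$, while uniform sampling keeps $1/\gamma$. Thus $\gamma\bar a(p)$ is its relative cost. Write $p_{\max}=\max_kp_k$.

**Theorem 4.3 (Sharp Trade-off).** *Let $s\ge1$.*

1. *If a $\gamma$-faithful scheme has $\alpha\ge1/s$ on every problem, then for all $p$,*
$$
\gamma\bar a(p)\ \ge\ \max\Big\{\frac1s,\ \ p_{\max}^2\,\frac{K-1}{s+K-2}\Big\}.
$$
2. *For every $\gamma\ge2$, there is a $\gamma$-faithful scheme with $\alpha\ge1/s$ on every problem, $\gamma\bar a(p)\le1$ for all $p$, and*
$$
\lim_{p_{\max}\to1}\gamma\bar a(p)=\frac{K-1}{s+K-2}.
$$

By Theorems 4.1 and 4.2, a scheme that is $\sqrt n$-consistent on every problem falls under part 1 with $s=2$. It never saves more than a factor of two. On nearly certain points, where LUS gains most, it saves at most a factor $K/(K-1)$.

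For paired LUS with $\gamma>1$, the relative cost tends to zero as $p_{\max}\to1$. Its exponent $\alpha$ can therefore be arbitrarily small, for every $K$.

### 4.4 Comparison with Weighting

Keep the acceptance probabilities of a $\gamma$-faithful scheme, but give an accepted point the Horvitz–Thompson loss [15]

$$
\ell(\lambda,\Theta)=-\frac{\log p_\Theta(x,y)}{\gamma\,a(p_\lambda(x),y)}. \tag{4.2}
$$

**Proposition 4.3.** *With the loss (4.2), the self-piloted estimator converges almost surely to $\Theta^*$ on every problem. It is asymptotically normal at rate $\sqrt n$, with variance*

$$
\mathcal V_{HT}=H^{-1}\,\mathbb E\big[\psi\psi^\top/a(p^*,y)\big]\,H^{-1}.
$$

*Moreover, $\mathcal V_{HT}\preceq\mathcal V$ whenever the unweighted scheme has $\alpha>1/2$.*

The variance formula is known for a separate pilot [5]. The comparison runs in the opposite direction to that of [4]. The two statements are compatible: for a faithful single-tag scheme under a correct model, the variances coincide.

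Applied to paired LUS, the proposition also shows that weighting with the LUS probabilities retains the guarantee $\mathcal V_{HT}\preceq\gamma H^{-1}$ under a correct model, for every $K$.

## 5 The Self-Piloted Algorithm

Algorithm 1 collects both versions. Each stored loss keeps the offsets or weight it received on arrival.

**Algorithm 1.** Choose $\gamma\ge1$ and $\hat\Theta_0\in\mathcal C$. For $i=1,2,\dots$:

1. Compute $p=p_{\hat\Theta_{i-1}}(x_i)$ and the quantities in (2.1).
2. Accept the point with probability $a_-$ if $p_{y_i}>1/2$, and $a_+$ otherwise. On rejection, set $\hat\Theta_i=\hat\Theta_{i-1}$ and move to the next point.
3. Store its paired LUS loss in the unweighted version, or the loss (4.2) in the weighted version.
4. Minimize the sum of the stored losses over $\mathcal C$ to obtain $\hat\Theta_i$.

Both versions solve only convex problems. If the model may be wrong, our asymptotic results favor the weighted one.

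## 6 An Example: Label Noise

Let $K=2$ and $\gamma\ge2$, and let $x$ be uniform on $[-1,1]$. The label is the sign of $x$, flipped independently with probability $\epsilon<1/2$. We fit $\sigma(\theta x)$, where $\sigma$ is the logistic function. The score equation is $\int_0^1t\,\sigma(-\theta^*t)\,dt=\epsilon/2$, and

$$
H=\int_0^1t^2\sigma'(\theta^*t)\,dt,\qquad H+J=\frac\epsilon3+(1-2\epsilon)\int_0^1t^2\sigma(-\theta^*t)\,dt .
$$

Recall that $\int_0^\infty u\,\sigma(-u)\,du=\pi^2/12$ and $\int_0^\infty u^2\sigma'(u)\,du=\pi^2/6$. As $\epsilon\to0$, we get $\theta^*\sim\pi/\sqrt{6\epsilon}$, $H\sim\epsilon/\theta^*$ and $H+J\sim\epsilon/3$. Therefore

$$
\alpha=\frac{2H}{H+J}\sim\frac{6\sqrt{6\epsilon}}{\pi}.
$$

Keeping the integral term in $H+J$ gives $\alpha\approx0.37$ for $\epsilon=0.01$ and $\alpha\approx0.14$ for $\epsilon=0.001$. Cleaner labels make the convergence slower. The slow regime thus includes nearly separable problems, on which LUS discards the most data.

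## 7 Conclusion

We studied LUS when its pilot is its own running estimate. Consistency under misspecification is equivalent to an exact matrix identity, which LUS satisfies for two classes and paired LUS satisfies for any number. The rate can be slower than $n^{-1/2}$, and an unweighted scheme can exclude this only by giving up most of its savings. Weighting retains both the savings and the usual rate.

Our results assume linear logits, fixed dimension, bounded features and a compact parameter set. We have not determined whether the original multi-class LUS recursion always converges; Proposition 4.2 concerns only its possible limits.

## Appendix A Proofs

Constants $c,C>0$ may depend on the problem and the scheme.

Generate the tag from a uniform variable $U$, by cutting $[0,1]$ into consecutive intervals of lengths $Q(w\mid p,y)$ and a final interval for rejection. Then $\ell_i(\lambda,\cdot)$ is defined for all $\lambda$ by $\omega_i=(x_i,y_i,U_i)$. Put

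$$
R(\lambda,\Theta)=\mathbb E\,\ell(\lambda,\Theta),\qquad G=\nabla_\Theta R,\qquad M_n=\sum_{i=1}^n\big[\ell_i(\hat\Theta_{i-1},\cdot)-R(\hat\Theta_{i-1},\cdot)\big].
$$

Let $\|\cdot\|$ be the norm of an $L^2$ Sobolev space on a ball containing $\mathcal C$, of order high enough to dominate the $C^2$ norm up to a constant. Then $M_n$ is a martingale in a Hilbert space. Euclidean norms are written $|\cdot|$.

**Lemma A.1.** *For every scheme, and also for the loss (4.2), the following hold.*

1. *For $\lambda,\lambda'\in\mathcal C$ and $j=1,2$, we have $\|\ell(\lambda,\cdot)\|\le C$ and $\mathbb E\|\ell(\lambda,\cdot)-\ell(\lambda',\cdot)\|^j\le C|\lambda-\lambda'|$.*
2. *On $\mathcal C^2$, the maps $G$ and $\nabla_\Theta^2R$ are Lipschitz, and $\nabla^2_\Theta R\succeq2cI$.*
3. *Almost surely, for all large $n$ and all $0\le m<n$, we have $\|M_n-M_m\|\le C\sqrt{(n-m)\log n}$.*

*Proof.* The vectors $p_\lambda(x)$ lie in a compact subset of the open simplex. There the tag probabilities, the offsets $\log b_w(p,k)$ for $k\in\mathcal K_w$, and the weights $1/a$ are bounded and Lipschitz. All derivatives of the loss in $\Theta$ are therefore bounded.

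Two pilots produce different outcomes with probability at most $C|\lambda-\lambda'|$. When the outcomes agree, the losses differ by at most $C|\lambda-\lambda'|$ in norm. This proves part 1 and the Lipschitz claims.

Every loss is convex. The tag containing all classes has probability bounded below, and its Hessian is at least a constant times $I\otimes xx^\top$. Since $\mathbb Exx^\top\succ0$, part 2 follows.

By [16, Theorem 3.5], a sum of $k$ Hilbert-space martingale differences of norm at most $b$ exceeds $t$ in norm with probability at most $2\exp\{-t^2/(2kb^2)\}$. A union bound over $m$ and the Borel–Cantelli lemma give part 3. ∎

For a $\gamma$-faithful scheme, (3.3) gives

$$
G(\Theta,\Theta)=\nabla L(\Theta)/\gamma. \tag{A.1}
$$

### A.1 Proof of Theorem 4.1

**(1)** By Lemma A.1, almost surely $\nabla^2F_n\succeq cnI$ on $\mathcal C$ for all large $n$. Take large $m<n$ and put $\Delta=\hat\Theta_n-\hat\Theta_m$. Optimality over $\mathcal C$ gives $\nabla F_n(\hat\Theta_n)^\top\Delta\le0$ and $\nabla F_m(\hat\Theta_m)^\top\Delta\ge0$. Hence

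$$
cn|\Delta|^2\le-\nabla F_n(\hat\Theta_m)^\top\Delta\le-\sum_{m<i\le n}\nabla\ell_i(\hat\Theta_{i-1},\hat\Theta_m)^\top\Delta. \tag{A.2}
$$

In particular, $|\Delta|\le C(n-m)/n$.

Now take $m=k^3$ and $n=(k+1)^3$, and call the increment $\Delta_k$. Within this block, the estimate moves by $O(1/k)$. By Lemma A.1 and (A.1),

$$
\frac1{n-m}\sum_{m<i\le n}\nabla\ell_i(\hat\Theta_{i-1},\hat\Theta_m)=\frac1\gamma\nabla L(\hat\Theta_m)+O\Big(\frac{\sqrt{\log k}}k\Big).
$$

Substituting in (A.2) and expanding $L$ gives, for some $c'>0$,

$$
c'k|\Delta_k|^2\le L(\hat\Theta_{k^3})-L(\hat\Theta_{(k+1)^3})+O\big(k^{-2}\sqrt{\log k}\big).
$$

Since $L$ is bounded on $\mathcal C$, it follows that $\sum_kk|\Delta_k|^2<\infty$. For each fixed $\epsilon\in(0,1)$, the Cauchy–Schwarz inequality then gives $\sum_{\epsilon k\le l\le k}|\Delta_l|\to0$. Together with the within-block bound and compactness, this implies

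$$
\frac1n\sum_{i=1}^n|\hat\Theta_{i-1}-\hat\Theta_n|\to0 .
$$

By Lemma A.1 and (A.1), we obtain $\nabla F_n(\hat\Theta_n)/n=\nabla L(\hat\Theta_n)/\gamma+o(1)$. Convexity of $L$ and optimality of $\hat\Theta_n$ now give

$$
L(\hat\Theta_n)-L(\Theta^*)\le\nabla L(\hat\Theta_n)^\top(\hat\Theta_n-\Theta^*)\le o(1).
$$

As $L$ is strongly convex on $\mathcal C$, we conclude that $\hat\Theta_n\to\Theta^*$.

**(2)** If $\hat\Theta_n\to\Theta^*$ in probability, it also converges in mean, and $\nabla F_n(\hat\Theta_n)=0$ with probability tending to one. Lemma A.1 then implies $G(\Theta^*,\Theta^*)=0$.

Let $g(p,y)$ be the left side of (3.3). On vectors $v$ whose coordinates sum to zero, define the linear map $\Lambda_pv=\sum_yv_yg(p,y)$. Since $\sum_yp_yg(p,y)=0$, we have $g(p,y)=\Lambda_p(e_y-p)$.

We first show that $\Lambda_p$ does not depend on $p$. Let $x$ be uniform on $\{(1,0),(0,1),(1,1)\}$. Choose $\Theta$ so that the model probabilities $p^1,p^2$ at the first two points are arbitrary, and let $p^3$ be the probabilities at the third. Let the true label distributions be $p^1+v$, $p^2+v$ and $p^3-v$, with $v$ small. The expected score vanishes at $\Theta$, so $\Theta^*=\Theta$. The equation $G(\Theta^*,\Theta^*)=0$ reads

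$$
\Lambda_{p^1}v=\Lambda_{p^3}v=\Lambda_{p^2}v.
$$

Thus $\Lambda_p=\Lambda$ for all $p$.

Next, $\Lambda\Sigma(p)=\sum_w\mu_w\Sigma(\pi_w)$ is symmetric. Letting $p\to(e_j+e_k)/2$ shows that each $e_j-e_k$ is an eigenvector of $\Lambda$. Since $e_j-e_l=(e_j-e_k)+(e_k-e_l)$, the eigenvalues all equal one number $c_0$. Hence $g(p,y)=c_0(e_y-p)$. The $y$-th coordinate of $g(p,y)$ lies in $(0,1]$ for every $p$, so $0<c_0\le1$. Take $\gamma=1/c_0$.

**(3)** Both sides of (3.4) have zero row sums. It is therefore equivalent to its off-diagonal entries:

$$
\gamma\sum_{w:\mu_w>0}\frac{Q(w\mid p,j)\,Q(w\mid p,k)}{\mu_w}=1\qquad(j\ne k). \tag{A.3}
$$

With one tag, this reads $\gamma a(p,j)a(p,k)=\bar a(p)$. For $K\ge3$, it forces all the $a(p,j)$ to be equal, and their common value is $1/\gamma$. ∎

### A.2 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* At $q=1/2$ we have $a_-=a_+$ and $\rho=1$. So the LUS probabilities and the factors $c_0=\rho$ and $c_{(t,j)}=(1-\rho)\mathbb I(p_t>1/2)$ are locally Lipschitz. Extending $r_j$ as $p_j/(1-p_t)$ shows that paired LUS is a scheme.

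If $q=1/2$, the rule is uniform sampling. Otherwise $p=qe_t+(1-q)r$, and (2.1) gives

$$
\pi_0=\tau e_t+(1-\tau)r,\qquad \pi_{(t,j)}=\tau e_t+(1-\tau)e_j .
$$

For $y=t$, the left side of (3.3) is $a_-(1-\tau)(e_t-r)=(e_t-p)/\gamma$. For $y=j\ne t$, it is

$$
a_+\big[\tau(e_j-e_t)+\rho(1-\tau)(e_j-r)\big]=\frac{q(e_j-e_t)+(1-q)(e_j-r)}\gamma=\frac{e_j-p}\gamma. \tag{A.4}
$$

For $K=2$ we have $r_j=1$, so both tags give the same loss. ∎

*Proposition 4.2.* The original LUS replaces $\rho$ by $1$ in (A.4). This adds $\delta(e_j-r)/\gamma$, where $\delta=q/\tau-1=\min\{2q,\gamma\}-1$.

Freeze $t(x)$ and $\delta(x)$ at $\bar\Theta$. Let $r^0(x)$ and $r_\Theta(x)$ be the true and model label distributions given $y\ne t(x)$. Define the convex function

$$
\mathrm{KL}'(\Theta)=\mathbb E\Big[\delta(x)\,\mathbb I(y\ne t(x))\,\log\frac{r^0(x,y)}{r_\Theta(x,y)}\Big].
$$

Then $\gamma G(\bar\Theta,\bar\Theta)=\nabla(\mathrm{KL}+\mathrm{KL}')(\bar\Theta)$. Passing to the limit in the optimality condition for $\hat\Theta_n$, using Lemma A.1, shows that $\bar\Theta$ minimizes $\mathrm{KL}+\mathrm{KL}'$ over $\mathcal C$. The chain rule for relative entropy gives $0\le\mathrm{KL}'\le(\min\{\gamma,2\}-1)\mathrm{KL}$. Comparing the values at $\bar\Theta$ and $\Theta^*$ proves the claim. ∎

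### A.3 Proof of Theorem 4.2

Change coordinates linearly so that $A=I$. Then $B$ is symmetric. Let $\Pi$ be the orthogonal projection onto its eigenspace for $\alpha$. By (3.3), $\mathbb E[\xi\mid x,y]=-\psi/\gamma$, so $\Omega\succeq J/\gamma^2\succ0$.

**Step 1: linearization.** By (A.1),

$$
G(\lambda,\Theta)=\frac{\nabla L(\lambda)}\gamma+\int_0^1\nabla_\Theta^2R\big(\lambda,\lambda+t(\Theta-\lambda)\big)\,dt\ (\Theta-\lambda).
$$

The Hessians are Lipschitz. Hence $G(\Theta^*+u,\Theta^*+v)=Bu+v-u+N(u,v)$, where $N(0)=0$ and

$$
|N(z)-N(z')|\le C(|z|+|z'|)\,|z-z'|. \tag{A.5}
$$

Put $u_n=\hat\Theta_n-\Theta^*$ and $\bar u_n=n^{-1}\sum_{i=0}^{n-1}u_i$. By Theorem 4.1, eventually $\nabla F_n(\hat\Theta_n)=0$. This equation can be written as

$$
u_n=(I-B)\bar u_n+v_n,\qquad v_n=-\frac1n\Big[\nabla M_n(\hat\Theta_n)+\sum_{i=0}^{n-1}N(u_i,u_n)\Big]. \tag{A.6}
$$

Let $\Phi_{m,n}=\prod_{k=m+1}^n(I-B/k)$. If the first relation in (A.6) holds for all $n\ge m$, solving the recursion for $\bar u_n$ gives

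$$
u_n=v_n+(I-B)\Big[\Phi_{m,n}\bar u_m+\sum_{k=m}^{n-1}\Phi_{k+1,n}\frac{v_k}{k+1}\Big]. \tag{A.7}
$$

For each eigenvalue $b$ of $B$, we have $\prod_{k=m+1}^n(1-b/k)=(m/n)^b(1+O(1/m))$, uniformly in $n\ge m$. Moreover,

$$
|\Phi_{m,n}|\le C(m/n)^\alpha,\qquad \lim_{n\to\infty}n^\alpha\Phi_{m,n}=\phi_m\Pi,\qquad \phi_m\sim m^\alpha. \tag{A.8}
$$

**Step 2: a preliminary rate.** Fix $0<\beta<\min\{\alpha,1/2\}$, and let $E_n=\max_{1\le i\le n}i^\beta|u_i|$. Fix $\epsilon>0$. Since $u_n\to0$, Lemma A.1 and (A.5) give $|v_k|\le(1+\epsilon E_k)k^{-\beta}$ for all $k$ beyond some random $m$. By (A.7) and (A.8),

$$
n^\beta|u_n|\le C_m+C(1+\epsilon E_n),
$$

where $C$ depends on neither $m$ nor $\epsilon$. Taking $C\epsilon<1/2$ shows that $E_n$ is bounded. Thus, almost surely,

$$
u_n=O(n^{-\beta}),\qquad v_n=-\nabla M_n(\Theta^*)/n+O(n^{-2\beta}). \tag{A.9}
$$

**Step 3: the case $\alpha\ge1/2$.** Take $\beta=1/3$. The vectors $\xi_i=\nabla\ell_i(\Theta^*,\Theta^*)$ are bounded, centered and i.i.d. By Lemma A.1, the $i$-th increment of the martingale

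$$
Z_n=\nabla M_n(\Theta^*)-\sum_{i\le n}\xi_i
$$

has conditional second moment at most $C|u_{i-1}|$. Since $\sum_ii^{-4/5}|u_{i-1}|<\infty$ almost surely, martingale convergence and Kronecker's lemma give $Z_n=o(n^{2/5})$. Hence $v_n=-n^{-1}\sum_{i\le n}\xi_i+O(n^{-3/5})$.

The sequence $\tilde u_n=-\sum_{i=1}^n\Phi_{i,n}\xi_i/i$, with $\tilde u_0=0$, solves the first relation in (A.6) with forcing term $-n^{-1}\sum_{i\le n}\xi_i$. Applying (A.7) to the difference shows that $u_n-\tilde u_n$ is $o(n^{-1/2})$ if $\alpha>1/2$, and $O(n^{-1/2})$ if $\alpha=1/2$.

Work in an eigenbasis of $B$, with eigenvalues $b_j$. If $\alpha>1/2$, the $(j,k)$ entry of $n\operatorname{Cov}(\tilde u_n)$ tends to $\Omega_{jk}/(b_j+b_k-1)$, which is the solution of (4.1). If $\alpha=1/2$, then $(n/\log n)\operatorname{Cov}(\tilde u_n)\to\Pi\Omega\Pi\ne0$. In both cases the largest normalized summand tends to zero. Lindeberg's theorem gives parts 1 and 2.

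**Step 4: convergence when $\alpha<1/2$.** Take $\beta\in(\alpha/2,\alpha)$ in (A.9). Then $v_n=O(n^{-\beta'})$ for some $\beta'>\alpha$. By (A.7), (A.8) and dominated convergence, $n^\alpha u_n$ has an almost sure limit $W$.

**Step 5: the limit is nonzero.** Fix $m$. Run a second copy of the algorithm, marked by primes, which shares $\omega_1,\dots,\omega_m$ with the first and uses independent data afterwards. Given the shared data, $W$ and $W'$ are i.i.d., so

$$
\mathbb P(W=W')\ge\mathbb P(W=0)^2.
$$

It therefore suffices to show that $m^{1/2-\alpha}(W-W')$ converges in distribution, as $m\to\infty$, to a Gaussian vector with nonzero covariance.

Fix $\beta\in(0,\alpha)$. Consider the event that, for both runs and all $n\ge m$, relation (A.6) holds and

$$
|u_n|\le n^{-\beta},\qquad \frac1n\sum_{i<n}|u_i|\le n^{-\beta},\qquad \|M_n\|\le n^{1-\beta}.
$$

Its probability tends to one, by Lemma A.1 and by (A.9) with a slightly larger exponent. Put $D_n=u_n-u_n'$ and $T_n=M_n-M_n'$; both vanish for $n\le m$. On this event, (A.5) gives

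$$
v_n-v_n'=-\frac{\nabla T_n(\hat\Theta_n')}n+\zeta_n,\qquad |\zeta_n|\le Cn^{-\beta}|D_n|+\frac Cn\sum_{m<i<n}i^{-\beta}|D_i| .
$$

Let $\chi_n=m^{1/2-\alpha}n^\alpha$ and $X_n=\max_{i\le n}\chi_i|D_i|$. Since $\alpha+\beta<1$, we have $\chi_n|\zeta_n|\le Cn^{-\beta}X_n$. Applying (A.7) to $D_n$ and summing over dyadic blocks yields

$$
X_n\le CY_m+Cm^{-\beta}X_n,\qquad Y_m=\sum_{j\ge0}2^{j(\alpha-1)}m^{-1/2}\max_{k\le2^{j+1}m}\|T_k\| .
$$

The martingale $T_k$ has bounded increments, so Doob's inequality gives $\mathbb EY_m\le C\sum_j2^{j(\alpha-1/2)}\le C$. For large $m$, therefore, $\sup_nX_n\le CY_m=O_P(1)$ on our event. The total contribution of the $\zeta_k$ is then $O_P(m^{-\beta})$. Letting $n\to\infty$ in (A.7), we obtain

$$
m^{1/2-\alpha}(W-W')=-(1-\alpha)m^{1/2-\alpha}\sum_{k\ge m}\frac{\phi_{k+1}}{k(k+1)}\,\Pi\nabla T_k(\hat\Theta_k')+o_P(1). \tag{A.10}
$$

Let $\epsilon_m^2=\sup_{i\ge m}\mathbb E|u_i|$, which tends to zero by bounded convergence. We have $|\nabla T_k(\hat\Theta_k')-\nabla T_k(\Theta^*)|\le C\|T_k\|\,|u_k'|$. The Cauchy–Schwarz inequality and the bound on the increments of $Z_n$, which holds for every $\alpha$, give

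$$
\mathbb E\Big|\nabla T_k(\hat\Theta_k')-\sum_{m<i\le k}(\xi_i-\xi_i')\Big|\le C\epsilon_m\sqrt k .
$$

Since $m^{1/2-\alpha}\sum_{k\ge m}k^{\alpha-3/2}=O(1)$, we may make this substitution in (A.10) with error $o_P(1)$. Exchanging the sums leaves

$$
-\sum_{i>m}c_{m,i}\,\Pi(\xi_i-\xi_i'),\qquad c_{m,i}=(1+o(1))\,m^{1/2-\alpha}i^{\alpha-1},
$$

uniformly in $i>m$. Here $\max_i|c_{m,i}|\to0$ and $\sum_ic_{m,i}^2\to1/(1-2\alpha)$. Lindeberg's theorem gives the limit $\mathcal N\big(0,\,2\Pi\Omega\Pi/(1-2\alpha)\big)$. Hence $\mathbb P(W=W')\to0$, which proves part 3.

Finally, under a correct model, $A$ and $\Omega$ both equal $\mathbb E[\sum_w\mu_w\Sigma(\pi_w)\otimes xx^\top]$ in the original coordinates. By (3.4), this is $H/\gamma$. Thus $B=I$ and $\mathcal V=\gamma H^{-1}$. ∎

### A.4 Proof of Corollary 4.1

Here $a(p,y)=2(1-p_y)/\gamma$, and under the pilot an accepted label has distribution $(1/2,1/2)$. The identity $1-p_y=p_1p_2+(1-p_y)^2$ gives

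$$
A=\Omega=\frac1{2\gamma}\mathbb E[(1-p_y^*)xx^\top]=\frac{H+J}{2\gamma}.
$$

Hence $B=2(H+J)^{-1}H$ and $\alpha=2/(1+\kappa)$. Also $B-\frac12I=\frac12(H+J)^{-1}(3H-J)$, so $2\gamma(3H-J)^{-1}$ solves (4.1) when $J\prec3H$. Otherwise $\alpha\le1/2$, and Theorem 4.2 excludes $\sqrt n$-consistency. ∎

### A.5 Proof of Theorem 4.3

Let $S_y(p)=\sum_wQ(w\mid p,y)\Sigma(\pi_w)$, so that $A=\mathbb E[S_y(p^*)\otimes xx^\top]$. The inequality $\alpha\ge1/s$ means $\gamma A\preceq sH$. We claim that it holds on every problem if and only if

$$
\gamma S_y(p)\preceq s\,\Sigma(p)\qquad\text{for all }p,y. \tag{A.11}
$$

Sufficiency is immediate. For necessity, fix $p$ and $y$, let $d=1$, and choose $\Theta$ with $p_\Theta(1)=p$. For small $\delta>0$, give $x=1$ and $x=\delta$ probabilities in the ratio $\delta^{3/2}:1$. At $x=1$, let the label be $y$. At $x=\delta$, let its distribution be $p_\Theta(\delta)-\delta^{1/2}(e_y-p)$, which has positive entries for small $\delta$.

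The expected score vanishes at $\Theta$, so $\Theta^*=\Theta$. Up to a common factor, and with class $K$ dropped,

$$
A=S_y(p)+O(\delta^{1/2}),\qquad H=\Sigma(p)+O(\delta^{1/2}).
$$

Let $\delta\to0$. Both full matrices annihilate the constant vector, so (A.11) follows.

**(1)** The entries of (3.4), and the $(j,j)$ entry of (A.11) with $y=j$, give

$$
\begin{aligned}
\gamma\sum_w\mu_w\pi_w(j)(1-\pi_w(j))&=p_j(1-p_j),\\
\gamma\sum_w\mu_w\pi_w(j)\pi_w(k)&=p_jp_k\qquad(j\ne k),\\
\gamma\sum_w\mu_w\pi_w(j)^2(1-\pi_w(j))&\le s\,p_j^2(1-p_j).
\end{aligned}
$$

Put $h_j(w)=\pi_w(j)(1-\pi_w(j))/[p_j(1-p_j)]$. By the first line, the weights $\gamma\mu_wh_j(w)$ sum to one. By the third, the mean $\bar\pi$ of $\pi_w(j)$ under these weights is at most $sp_j$.

Choose $j$ with $p_j\le1/2$. Jensen's inequality for the convex function $1/[u(1-u)]$ gives

$$
\gamma\bar a(p)\ge\frac{p_j(1-p_j)}{\bar\pi(1-\bar\pi)} .
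$$

This ratio is at least $1$ if $\bar\pi\le p_j$, and at least $p_j/\bar\pi\ge1/s$ otherwise.

For the second bound, let $p_t=p_{\max}$ and $\nu=K-1$. For $j\ne t$ we have $1-p_j\ge p_{\max}$. Hence, for distinct $j,k\ne t$,

$$
\gamma\sum_w\mu_wh_j(w)^2\le\frac s{p_{\max}^2},\qquad \gamma\sum_w\mu_wh_j(w)h_k(w)\le\frac1{p_{\max}^2}.
$$

The Cauchy–Schwarz inequality applied to $\sum_{j\ne t}h_j$ gives

$$
\nu^2\le\gamma\bar a(p)\,\frac{\nu s+\nu(\nu-1)}{p_{\max}^2},
$$

which is the claimed bound.

**(2)** With $q$ as in (2.1) and $\nu=K-1$, set

$$
\eta=\min\Big\{(s-1)q,\ \Big(\frac q{1-q}-\nu\Big)_+\Big\},\qquad \varrho=\frac\nu{\nu+\eta}.
$$

If $\eta=0$, sample uniformly. Otherwise there is a class $t$ with $p_t=q>1/2$. For $j\ne t$, put $f=1-q+\varrho q$ and $f_j=(1-\varrho)q+\eta p_j$, and define

$$
\begin{aligned}
\gamma Q(0\mid p,t)&=\varrho f,&\gamma Q(0\mid p,j)&=f,\\
\gamma Q((t,j)\mid p,t)&=\frac{f_j}{\nu+\eta},&\gamma Q((t,j)\mid p,j)&=f_j.
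\end{aligned}
$$

All other probabilities are zero. The regularity conditions hold because $\eta$ is locally Lipschitz and vanishes at $q=1/2$. Summing over tags gives $\gamma a(p,t)=f\le1$ and $\gamma a(p,j)=1+\eta p_j\le2$. So this is a scheme for $\gamma\ge2$.

We compute $\gamma\mu_0=f^2$ and $\gamma\mu_{(t,j)}=f_j^2/\eta$. In (A.3), the pair $\{t,j\}$ receives $\varrho$ from tag $0$ and $1-\varrho$ from tag $(t,j)$. Every other pair receives $1$ from tag $0$. The scheme is therefore $\gamma$-faithful.

To verify (A.11), expand $\gamma S_y(p)$ in the matrices $p_jp_k(e_j-e_k)(e_j-e_k)^\top$. The contributions just listed are multiplied by $Q(w\mid p,y)/\mu_w$. Using $f\ge\varrho$ and $f_j\ge(1-\varrho)q$, the resulting coefficients are at most:

- $\varrho+(1-\varrho)/q$, for a pair containing $t$ when $y=t$;
- $1+\eta/q$, for a pair containing $t$ when $y\ne t$;
- $1/\varrho$, for a pair not containing $t$.

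Each is at most $1+\eta/q\le s$, which proves (A.11). Finally,

$$
\gamma\bar a(p)=1-\frac{\eta q^2}{\nu+\eta}+\eta\sum_{j\ne t}p_j^2 .
$$

This is at most $1$, because $(\nu+\eta)(1-q)^2\le q(1-q)\le q^2$ when $\eta>0$. As $q\to1$, we have $\eta\to s-1$, and the expression tends to $\nu/(\nu+s-1)$. ∎

### A.6 Proof of Proposition 4.3

For the loss (4.2), $R(\lambda,\Theta)=L(\Theta)/\gamma$. The proofs of Theorem 4.1(1) and Theorem 4.2(1) use only Lemma A.1 and (A.1). They apply here with $B=I$ and give the variance $\mathcal V_{HT}$.

For the comparison, return to the unweighted scheme. By (3.3), the mean of $\xi$ given $(x,y)$ and acceptance is $-\psi/[\gamma a(p^*,y)]$. Jensen's inequality gives

$$
\mathcal V_0:=\gamma^2H^{-1}\Omega H^{-1}\succeq\mathcal V_{HT}.
$$

Since $A^{-1}\Omega A^{-1}=B\mathcal V_0B^\top$, the matrix $\mathcal V-\mathcal V_0$ solves (4.1) with right side $(B-I)\mathcal V_0(B-I)^\top$. When $\alpha>1/2$, this gives

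$$
\mathcal V-\mathcal V_0=\int_0^\infty e^{-t(B-I/2)}(B-I)\mathcal V_0(B-I)^\top e^{-t(B-I/2)^\top}dt\ \succeq\ 0 .
$$

Hence $\mathcal V\succeq\mathcal V_0\succeq\mathcal V_{HT}$. ∎
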